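# SignRelay: Submodel Extraction with Optimal Error exp(−Θ(rL)) in Wide Gaussian Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In system-heterogeneous federated learning, each client receives a masked copy of a global model. FedLASE builds the mask by ranking magnitudes within layers under layer-adaptive ratios, and leaves open how far this is from optimal. We answer this question for linear networks of depth $L$ with independent $N(0,1/n)$ weights, as the width $n$ tends to infinity. A submodel keeps a fraction $r$ of the weights unchanged, and its error is its normalized mean squared distance from the global model. We show that the best layer-wise ratios give error $1-\phi(r)^L$, for an explicit $\phi(r)<1$, and that FedLASE attains this value. Every rule that reads only magnitudes has error exponentially close to one as depth grows. In contrast, we construct a sign-aware rule, SignRelay, with error at most $Ce^{-crL}$. For $r\le1/2$, we prove that every mask has error at least $\frac1{12}e^{-CrL}$. Thus, for a fixed small error, magnitude-based extraction needs a resource level that tends to one with depth, while the optimal level is $\Theta(1/L)$.

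## 1 Introduction

Submodel extraction lets clients with different resources share one global model. Existing methods keep prescribed neurons [2, 3], rank all weights by magnitude [4], or rank weights within layers and adapt the ratios [1, 5]. FedLASE [1] belongs to the last group. It argues that suitable ratios balance performance across resource levels, and notes in its limitations that its extraction may not be optimal.

This raises two questions. How much can better ratios gain? How much can better masks gain? The analyses in [1, 6] do not separate these questions, because they measure a mask by its reduction noise $\|\theta-\theta\odot M\|^2$, which magnitude ranking minimizes by definition.

We instead measure the function that the submodel computes. We use a deep Gaussian linear network of constant width, a model in which both questions can be answered. Our contributions, all for this model and for large width, are as follows:

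- We determine the optimal error over all layer-wise magnitude rules. We also bound the error of all rules that ignore signs, exactly for even depth. Both errors tend to one exponentially fast in $L$.
- We propose SignRelay, which has error at most $Ce^{-crL}$ without changing or rescaling a weight. The ratios it assigns are close to one near the input and output, and small in between.
- We prove that for $r\le1/2$ no mask improves the order $rL$ of this exponent.

To our knowledge, the closest earlier results analyze one fixed magnitude rule [7, 8], alter the retained weights [9], or approximate a smaller target network [10–13]. Appendix A gives details.

Section 2 sets up the problem, and Section 3 describes SignRelay. Section 4 states the theorems, Section 5 compares the rules, and Section 6 concludes. Proofs are in Appendix C.

## 2 Preliminaries

We write $\|A\|$ for the operator norm, $\|A\|_{\rm av}=\|A\|_F/\sqrt n$, and $[A]_k$ for a best rank-$k$ approximation of $A$. Singular values $\sigma_j(A)$ are in decreasing order. The letters $c,C$ denote positive absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, for fixed $L$ and $r$.

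**Definition 1: (Global Model and Error)** The global model $\theta=(W_1,\dots,W_L)$ consists of independent $n\times n$ matrices with i.i.d. $N(0,1/n)$ entries. A binary mask $M=(M_1,\dots,M_L)$ has ratios $r_l=\|M_l\|_0/n^2$. It has *level* $r$ if $\sum_l r_l\le rL$. Put

$$P=W_L\cdots W_1,\qquad P_M=(W_L\odot M_L)\cdots(W_1\odot M_1),\qquad \mathcal E(M)=\|P-P_M\|_{\rm av}^2 .$$

If a client has isotropic inputs $x$ and labels $Px$, then $\theta$ minimizes its squared loss, and $\mathcal E(M)$ is its loss per output under the submodel. The empty mask has expected error one.

The $L$ layers are the prunable ones. The input and output layers that FedLASE always retains can be modeled as additional orthogonal maps, which leave $\mathcal E$ unchanged and are not charged to the budget.

**Definition 2: (Extraction Rules)** A rule is *sign-blind* if its mask depends only on the absolute values of the weights and on independent randomness. A sign-blind rule is a *layer-wise magnitude rule* if it keeps the $r_ln^2$ largest magnitudes of each layer, for some ratios $r_l$.

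FedLASE, global magnitude ranking [4] and LAMP [5] are layer-wise magnitude rules. HeteroFL [2] and FedRolex [3] are sign-blind.

Let $\xi\sim N(0,1)$, and define $\tau_u\ge0$ by $\Pr(|\xi|>\tau_u)=u$. Put

$$\phi(u)=\mathbb E\big[\xi^2\,1\{|\xi|>\tau_u\}\big],$$

and let $\psi$ be the least concave majorant of $\phi^2$ on $[0,1]$. Appendix C.2 shows that $\psi=\phi^2$ on $[u_*,1]$ and that $\psi$ is linear on $[0,u_*]$, where $u_*\approx0.21$ maximizes $\phi(u)^2/u$.

## 3 SignRelay: Sign-aware Submodel Extraction

A product of $L$ Gaussian layers has only about $n/L$ significant singular directions [14]. SignRelay carries the leading $\Theta(rn)$ directions through sparse layers. It spends the rest of its budget on making the two ends accurate.

From input to output, the layers are divided into five segments:

1. $J_0$ unmasked layers;
2. a programmable block of $J+2$ layers;
3. a relay;
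4. a second programmable block of $J+2$ layers;
5. $J_0$ unmasked layers.

Both $J$ and $J_0$ are of order $rL$. Throughout, $\alpha>0$ is a small absolute constant, fixed in Appendix C.1.

### 3.1 Unmasked Outer Layers

The product of each outer segment is exponentially close, in $J_0$, to a matrix of rank $\alpha n$. The inner segments therefore only have to act correctly between two subspaces of at most that dimension.

### 3.2 Sign-aware Relay

Fix a large integer $g$ of order $1/r$ and a gain $\beta\in[1,2]$. Let $h$ be the power of two in $[8\pi n/g^2,16\pi n/g^2)$, and put

$$b=\lfloor\alpha n/(hg)\rfloor,\qquad m=bh,\qquad k=gm.$$

For $g\ge32\pi/\alpha$ we have $\alpha n/2\le k\le\alpha n$. Let $\mathsf H$ be an $h\times h$ Hadamard matrix, and define the $k\times k$ pattern

$$\mathsf S=I_b\otimes\mathsf H\otimes\mathbf 1_g\mathbf 1_g^\top .$$

A relay layer uses only the first $k$ neurons. It keeps $W_{ij}$ exactly when $\sqrt n\,\mathsf S_{ij}W_{ij}>\tau$. The threshold $\tau\ge0$ solves

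$$\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}\;g\sqrt{h/n}=\beta. \tag{1}$$

A solution exists because the left side is at least $2$ at $\tau=0$. The retained weights add coherently, so $m$ directions pass through the layer with gain close to $\beta$.

### 3.3 Programmable Blocks

Number the layers of a block $W_0,\dots,W_{J+1}$. Fix disjoint neuron sets $\mathsf A$ and $\mathsf B$ of sizes $\lfloor n/2\rfloor$ and $\lfloor n/16\rfloor$. The block keeps:

- $B_0=W_0[\mathsf B,:]$ and $A_{J+1}=W_{J+1}[:,\mathsf A]$;
- for $1\le l\le J$, the submatrices $A_l=W_l[\mathsf A,\mathsf A]$ and $B_l=W_l[\mathsf B,\mathsf B]$;
- for $1\le l\le J$, a masked copy $K_l$ of $G_l=W_l[\mathsf A,\mathsf B]$.

On an input matrix $X$, its product $D$ computes

$$X_0=B_0X,\quad S_0=0,\qquad X_l=B_lX_{l-1},\quad S_l=A_lS_{l-1}+K_lX_{l-1},\qquad DX=A_{J+1}S_J. \tag{2}$$

Each $K_l$ corrects the error left by its predecessors. The signal in $\mathsf B$ decays at least twice as fast as the signal in $\mathsf A$, so every layer adds a bit of precision. The block on the input side uses the transposed layout.

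### 3.4 Complexity Analysis

The server computes a constant number of singular value decompositions, $O(L)$ matrix products and pseudoinverses, and $O(Ln)$ linear programs of dimension at most $n$. It then rounds the solutions at random. No client data are needed.

## 4 Theoretical Analysis

We first determine what magnitudes can achieve.

**Theorem 1:** Fix $L\ge1$ and $0<r<1$ in Definition 1.

(a) Every layer-wise magnitude rule of level $r$ satisfies
$$\liminf_{n\to\infty}\mathbb E\,\mathcal E(M)\ge1-\phi(r)^L.$$
The expected error of FedLASE converges to this value.

(b) Every sign-blind rule of level $r$ satisfies
$$\liminf_{n\to\infty}\mathbb E\,\mathcal E(M)\ge1-\psi(r)^{L/2}.$$
For even $L$, some sign-blind rule attains this value in the limit.

**Remark 1:** No change of layer scores improves FedLASE on this model. Rescaling a sign-blind submodel does not help either. Indeed, $P_M$ is the conditional expectation of $P$ given all magnitudes, the mask and the retained signs.

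Reading the signs reverses the effect of depth.

**Theorem 2:** There are absolute constants $c,C>0$ such that, for every $L\ge1$ and $0<r<1$ in Definition 1, SignRelay returns a mask of level $r$ with
$$\mathcal E(M)\le Ce^{-crL}\qquad\text{w.h.p.}$$

The next theorem covers every mask, however it depends on the weights.

**Theorem 3:** Fix $L\ge1$ and $0<r\le1/2$ in Definition 1.

(a) W.h.p., every mask of level $r$ satisfies $\mathcal E(M)\ge\frac1{12}e^{-CrL}$, where $C$ is absolute.

(b) Let $\Psi$ be a prescribed measurable map from $(M,\theta\odot M)$ to $n\times n$ matrices. W.h.p., every mask of level $r$ satisfies $\|P-\Psi(M,\theta\odot M)\|_{\rm av}^2\ge e^{-16L}$.

**Remark 2:** Let $\varepsilon\le1/100$ and $L\ge C\log(1/\varepsilon)$. By Theorems 2 and 3, the least level that achieves error $\varepsilon$ is $\Theta(\log(1/\varepsilon)/L)$. On the other hand, $\phi'(u)=\tau_u^2\ge\frac\pi2(1-u)^2$ gives $\phi(r)\le1-\frac\pi6(1-r)^3$. By Theorem 1, a sign-blind rule therefore needs $r\ge1-(2\varepsilon/L)^{1/3}$.

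**Remark 3:** Consider a heterogeneous system with finitely many fixed levels, some equal to one and some smaller. As depth grows, the error gap between its strongest and weakest clients tends to one under FedLASE. It tends to zero if the full clients keep $\theta$ and the others use SignRelay. Global magnitude ranking has the smallest reduction noise at each level, so that quantity ranks it and SignRelay in the wrong order.

## 5 Comparison with Baselines

Table 1 evaluates the theorems at the three reduced levels of the main system in [1]. Its entries are limits of formulas, not experimental results.

**Table 1:** Optimal error for even depth $L$ and large width.

| Level $r$ | Layer-wise magnitude rules | Sign-blind rules | All masks, as $L\to\infty$ |
|---|---|---|---|
| 1/4 | $1-0.724^L$ | $1-0.724^L$ | $e^{-\Theta(L)}$ |
| 1/16 | $1-0.325^L$ | $1-0.363^L$ | $e^{-\Theta(L)}$ |
| 1/64 | $1-0.119^L$ | $1-0.182^L$ | $e^{-\Theta(L)}$ |

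Below level $u_*$, the optimal sign-blind rule first removes neurons and then keeps about 21% of the remaining weights by magnitude. It retains exponentially more signal than any layer-wise magnitude rule, although its error also tends to one.

## 6 Conclusion

In wide Gaussian linear networks, FedLASE already uses the best ratios for magnitude ranking. The remaining gain lies in which weights are selected. Using signs changes the optimal error from $1-e^{-\Theta(L)}$ to $e^{-\Theta(L)}$ at each fixed level $r\le1/2$, and the optimal exponent has order $rL$.

## A Related Work

**Pruning a given network.** Qian and Klabjan [7] show that magnitude pruning can remove a vanishing fraction of a random network. Koyuncu [8] quantifies how the distortion of neuronwise magnitude pruning compounds with depth. That compounding is the mechanism behind Theorem 1(a). Our theorem adds the optimization over all ratios and all sign-blind rules.

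El Cheairi, Gamarnik and Mazumder [9] remove a constant fraction of the weights of wide perceptrons. They rescale retained weights and insert projections. They also observe that keeping only positive entries greatly increases the operator norm of a layer, an effect that our relay exploits.

**Strong lottery tickets.** These results [10–13] mask a random network to approximate a smaller target. Natale et al. [12] control the density, and Sreenivasan et al. [13] use extra depth to gain precision. In our problem the target is the dense network itself, so it has the same size and depends on the weights being masked.

**Techniques.** The successive correction in Section 3.3 follows the idea of beta encoders [15]. Lemma 4 is a Kashin-type representation [16]. The spectrum of Gaussian products is classical [14, 18, 19].

## B Algorithm of SignRelay

The absolute constants $C_1,\dots,C_5$ are chosen in Appendix C.3.

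1. Set $g=\lceil C_5/r\rceil$ and $\rho=L/g$. If $\rho<1$, return the empty mask.
2. Set $J=\lceil C_2\rho\rceil$ and $J_0=\lceil C_3\rho\rceil$. Keep the first and last $J_0$ layers.
3. Mask the relay as in Section 3.2, with the gain given by (7).
4. Compute the targets $T_1,T_2$ in (8).
5. Program the two blocks for these targets as in Lemma 5.

## C Standard Facts and Proofs

### C.1 Standard Facts

We use Gaussian concentration and the following facts.

**(F1)** Let $n\ge n_1\ge n_2$. The singular values of an $n_1\times n_2$ matrix with i.i.d. $N(0,1/n)$ entries lie within $\sqrt{n_2/n}+o(1)$ of $\sqrt{n_1/n}$ w.h.p. [17]. In particular, $\|W_l\|\le3$ w.h.p.

**(F2)** Let $N$ have independent centered entries of sub-Gaussian norm at most $10/\sqrt n$. Let $U,V$ be fixed matrices with at most $k$ orthonormal columns. Then $\|U^\top NV\|\le C_0\sqrt{k/n}$ with probability at least $1-2e^{-k}$, for an absolute $C_0\ge1$. This is the net argument of [17, Theorem 4.4.5].

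**(F3)** Let $Q$ be a product of $q\ge1$ layers. The empirical law of its squared singular values converges in probability to the Fuss–Catalan law, whose moment series satisfies $f(w)=1+wf(w)^{q+1}$ [18]. Moreover, $\|Q\|^2\to(q+1)^{q+1}/q^q$ in probability, by strong convergence [19].

We fix $\zeta=1/400$ and choose $\alpha\le10^{-8}$ with $5C_0\sqrt\alpha\le\zeta$.

**Lemma 1:** Fix $s\in(0,1)$. W.h.p., the matrix $Q$ in (F3) has the following properties.

(a) $\|Q\|^2\le3(q+1)$ and $\|Q\|_{\rm av}\le2$.

(b) For $k\ge sn$, we have $\|Q-[Q]_k\|^2\le\frac3se^{-sq/3}$ and $\|Q-[Q]_k\|_{\rm av}^2\le3e^{-sq/3}$.

(c) If $s<1/2$, every $R$ of rank at most $sn$ satisfies $\|Q-R\|_{\rm av}^2\ge\frac13(1-2s)^{q+1}$.

(d) At least $0.9n$ singular values of $Q$ are at least $5^{-(q+1)}$.

*Proof.* Part (a) follows from (F3), whose limit law has mean one.

Fix $t\in(0,1)$ and put $z=(1-t)^{q+1}/t$. Substituting $w=-1/z$ in (F3) and continuing analytically gives

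$$t_n:=\frac1n\sum_j\frac{\sigma_j^2}{\sigma_j^2+z}\longrightarrow t .$$

For (b), take $t=s/3$. At most $2nt_n\le sn$ squared singular values exceed $z$. The others sum to at most $2nzt_n\le3nzt$.

For (c), take $t=2s$. By the Eckart–Young theorem, $t_n\le s+\|Q-R\|_{\rm av}^2/z$. Also $z(t_n-s)\to zt/2$.

For (d), take $t=0.96$, so that $z\ge25^{-(q+1)}$. At most $2n(1-t_n)\le0.1n$ squared singular values are at most $z$. ∎

**Lemma 2:** Let $Z$ be a matrix with i.i.d. integrable entries, $\mathcal T$ a compact set of matrices containing $0$, and $\lambda>0$. Put

$$f(T)=\sum_{i,j}(Z_{ij}T_{ij}-\lambda)_+,\qquad \Delta=\sup_{T\in\mathcal T}\big(f(T)-\mathbb Ef(T)\big)\ge0.$$

For all masks $M$ and all $T\in\mathcal T$,

$$\langle Z\odot M,T\rangle\le\lambda\|M\|_0+\mathbb Ef(T)+\Delta. \tag{3}$$

Moreover, $\mathbb E\Delta\le2\,\mathbb E\sup_{T\in\mathcal T}\langle\epsilon\odot Z,T\rangle$, where $\epsilon$ is a matrix of independent random signs.

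*Proof.* Sum the inequality $yM_{ij}\le\lambda M_{ij}+(y-\lambda)_+$ with $y=Z_{ij}T_{ij}$. The bound on $\mathbb E\Delta$ is symmetrization followed by the contraction inequality [20]. ∎

### C.2 Proof of Theorem 1

**The functions $\phi$ and $\psi$.** Since $\phi'(u)=\tau_u^2$, the function $\phi$ is increasing and concave. Also $(\phi^2)'=2\tau_u^2\phi(u)$.

As a function of $\tau=\tau_u$, the quantity $\phi$ is a tail integral of a multiple of the log-concave function $y^2e^{-y^2/2}$, and so is log-concave. Hence $(\phi^2)'$ is strictly log-concave in $\tau$, and it vanishes at both ends. Thus $\phi^2$ is first convex and then concave. This gives the description of $\psi$ in Section 2, and shows that $\psi(r)<1$ for $r<1$.

**Path expansion.** Put $V_l=W_l\odot W_l$ and

$$\operatorname{sig}(M)=\tfrac1n\mathbf 1^\top(V_L\odot M_L)\cdots(V_1\odot M_1)\mathbf 1 .$$

Condition on the magnitudes and on a sign-blind mask. The signs remain independent and uniform, so distinct paths contribute orthogonal monomials. The matrix $P-P_M$ is the sum over paths that are not fully retained. Therefore

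$$\mathbb E\,\mathcal E(M)=1-\mathbb E\operatorname{sig}(M). \tag{4}$$

We have $0\le\operatorname{sig}(M)\le\prod_l\|V_l\|_F$, and this product has second moment $3^L$. By uniform integrability, it suffices to bound $\operatorname{sig}(M)$ in probability.

We will also use the following estimate. If an $n\times n$ matrix $N$ has i.i.d. centered entries with fourth moment $O(n^{-4})$, then

$$\mathbb E\|N\|^4\le\mathbb E\operatorname{tr}(NN^\top)^2=O(1/n). \tag{5}$$

**Part (a).** For fixed $u$, the matrix $V_l\odot1\{\sqrt n|W_l|>\tau_u\}$ has $(u+o(1))n^2$ nonzero entries. By (5), it is within $o(1)$ of $\phi(u)\mathbf 1\mathbf 1^\top/n$ in operator norm.

The quantity $\operatorname{sig}$ is monotone in the mask. Sandwiching each ratio between points of a finite grid, and then refining the grid, gives

$$\operatorname{sig}(M)=\prod_l\phi(r_l)+o(1)$$

in probability, uniformly over the ratios. By the AM–GM inequality and concavity, the product is at most $\phi(r)^L$.

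Every layer has mean magnitude $(1+o(1))\sqrt{2/(\pi n)}$. The normalized scores of FedLASE therefore tend to $1/L$, and its ratios in [1, Eq. (1)] tend to $r$. So it attains the bound.

**Part (b).** Let $\ell>0$ be the slope of a supporting line of the concave function $\sqrt\psi$ at $r$. Apply Lemma 2 with

$$Z=V_l,\qquad \lambda=\ell/n^2,\qquad \mathcal T=\{vw^\top:\|v\|,\|w\|\le1\}.$$

By (5), the resulting deviation $\Delta_l$ tends to zero in mean.

For $T\in\mathcal T$, let $u_{ij}=\Pr(Z_{ij}T_{ij}>\lambda)$, and let $\bar u$ be the average of these numbers. The Cauchy–Schwarz and Jensen inequalities give

$$\mathbb Ef(T)=\sum_{i,j}\Big(\frac{T_{ij}\phi(u_{ij})}n-\lambda u_{ij}\Big)\le\sqrt{\psi(\bar u)}-\ell\bar u\le\sqrt{\psi(r)}-\ell r .$$

By (3), simultaneously for all masks,

$$\|V_l\odot M_l\|\le\sqrt{\psi(r)}+\ell(r_l-r)+\Delta_l .$$

The AM–GM inequality now gives $\operatorname{sig}(M)\le(\sqrt{\psi(r)}+o(1))^L$.

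For $r\ge u_*$, uniform ratios attain this bound. For $r<u_*$ and even $L$, keep $\lfloor rn/u_*\rfloor$ neurons in hidden layers $1,3,\dots,L-1$. In each remaining weight submatrix, keep the largest fraction $u_*$ of the magnitudes. This mask has level $r$.

The layers are independent, and by exchangeability each entry of a surviving submatrix of $V_l\odot M_l$ has mean $(\phi(u_*)+o(1))/n$. Counting paths gives

$$\mathbb E\operatorname{sig}(M)\to(r/u_*)^{L/2}\phi(u_*)^L=\psi(r)^{L/2}. \qquad∎$$

### C.3 Proof of Theorem 2

We analyze the relay and the programmable block, and then combine them.

**Lemma 3: (Relay)** There are absolute constants $g_0,C_1$ with the following property. For $g\ge g_0$, each relay layer keeps at most $n^2/g$ weights. If $H_0$ is the $k\times k$ product of $q\ge1$ relay layers and $\bar H=\beta^{-q}H_0$, then w.h.p.

$$\sigma_m(\bar H)\ge e^{-C_1q/g},\qquad\|\bar H\|_{\rm av}\le g^{-1/2}e^{C_1q/g}.$$

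*Proof.* The pattern $\mathsf S$ has $khg\le16\pi\alpha n^2/g\le n^2/(2g)$ nonzero entries. This proves the weight count. It also shows that each relay layer has $\|\cdot\|_{\rm av}\le g^{-1/2}$ w.h.p.

Let $O=\mathsf S/(g\sqrt h)$ and $\Pi=I_m\otimes\mathbf 1_g\mathbf 1_g^\top/g$. Then $O$ acts orthogonally on the $m$-dimensional range of $\Pi$ and vanishes on its complement.

By (1), a relay layer equals $\beta O+N$, where $N$ is block diagonal with independent centered entries. The number of blocks is bounded as $n\to\infty$. Applying (F2) to each block gives, w.h.p.,

$$\|N\|\le\nu,\qquad\|\Pi N\Pi\|\le C_0\sqrt{h/n}\le\nu^2,\qquad\text{where }\nu=C_0\sqrt{16\pi/g}.$$

Choose $g_0\ge32\pi/\alpha$ so that $\nu\le1/4$.

Splitting along $\Pi$, the norm of a layer is at most that of
$$\begin{pmatrix}\beta+\nu^2&\nu\\ \nu&\nu\end{pmatrix}.$$
Testing this nonnegative symmetric matrix on the positive vector $(1,2\nu)^\top$ bounds its norm by $\beta+3\nu^2$.

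Next, suppose that $\|(I-\Pi)x\|\le2\nu\|\Pi x\|$, and put $y=(\beta O+N)x$. Then

$$\|\Pi y\|\ge(\beta-3\nu^2)\|\Pi x\|,\qquad\|(I-\Pi)y\|\le\nu(1+2\nu)\|\Pi x\|\le2\nu\|\Pi y\| .$$

So this cone is preserved by every layer. It contains the range of $\Pi$, and hence $\sigma_m(H_0)\ge(\beta-3\nu^2)^q$.

Finally, $1-3\nu^2\ge e^{-4\nu^2}$. Take $C_1=64\pi C_0^2$. For the second bound, use $\|\cdot\|_{\rm av}$ on one factor and the operator norm on the others. ∎

**Lemma 4: (Fractional Masks)** Let $k\le\alpha n$. Let $G\in\mathbb R^{\mathsf A\times\mathsf B}$ and $\Gamma\in\mathbb R^{\mathsf B\times k}$ be independent, with i.i.d. $N(0,1/n)$ entries. W.h.p., for every $R\in\mathbb R^{\mathsf A\times k}$ with $\|R\|\le\zeta$, there is $p\in[0,1]^{\mathsf A\times\mathsf B}$ such that

$$(G\odot p)\Gamma=R,\qquad p_{ij}=0\ \text{ unless }\ \sqrt n\,G_{ij}\in[1,2].$$

*Proof.* Fix a row $i$, and let $I=\{j:\sqrt n\,G_{ij}\in[1,2]\}$. Since $\Pr(1\le\xi\le2)>1/8$, we have $|I|\ge n/128$ except with probability $e^{-cn}$. Condition on $G$.

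Let $\gamma_j$ be $\sqrt n$ times row $j$ of $\Gamma$. The attainable values of row $i$ include the convex set $\frac1n\sum_{j\in I}[0,1]\gamma_j$. Its support function is

$$\omega(v)=\frac1n\sum_{j\in I}\langle\gamma_j,v\rangle_+ .$$

For a unit vector $v$, we have $\mathbb E\omega(v)=|I|/(n\sqrt{2\pi})\ge1/321$. Symmetrization and contraction give

$$\mathbb E\min_{\|v\|=1}\omega(v)\ge\frac1{321}-\frac2n\sqrt{|I|k}\ge\frac1{321}-2\sqrt\alpha>\zeta .$$

The minimum is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vectors $\gamma_j$. It therefore exceeds $\zeta$ except with probability $e^{-cn}$, and then the set contains the ball of radius $\zeta$.

Take a union bound over rows, and note that every row of $R$ has norm at most $\zeta$. ∎

The lemma holds for all $R$ at once. This matters because our targets depend on the weights.

**Lemma 5: (Programming)** Let $\alpha n/2\le k\le\alpha n$. Let $X,Y$ be $n\times k$ matrices with orthonormal columns, independent of the weights of a block. Put $a=\frac\zeta5(2/3)^{J+1}$.

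W.h.p., for every $k\times k$ matrix $T$ with $\|T\|\le1$, the block can be masked so that

$$\|a^{-1}Y^\top DX-T\|\le8\cdot2^{-J},\qquad\|DX\|\le Ca\,5^J .$$

For each $T$, linear programming and random rounding find such a mask with probability $1-o(1)$. With the transposed layout, the same holds with $\|Y^\top D\|$ in place of $\|DX\|$.

*Proof.* Use the notation of (2). Put $X_{-1}=X$, $Y_{J+1}=Y$ and $Y_{l-1}=A_l^\top Y_l$. These matrices and the $X_l$ do not depend on the masks $K_l$.

Let $\Gamma_l$ be $B_l$ times an orthonormal basis of the column space of $X_{l-1}$. It has i.i.d. $N(0,1/n)$ entries and is independent of $G_{l+1}$. By (F1), w.h.p. the following hold for all $l$:

- the singular values of $\Gamma_l$ lie in $[1/5,1/3]$;
- $\|A_l^\top y\|\ge\frac23\|y\|$ for $y$ in the column space of $Y_l$;
- $\|A_l\|\le3$.

Also, Lemma 4 holds for every pair $(G_l,\Gamma_{l-1})$. None of these events involves $T$.

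We construct matrices $Z_l$ such that

$$aT-Y_l^\top S_l=Y_l^\top Z_lX_l,\qquad\|Z_l\|\le\zeta. \tag{6}$$

For $l=0$, take $Z_0=a(Y_0^\top)^+TX_0^+$, where $+$ denotes the pseudoinverse. Its norm is at most $5a(3/2)^{J+1}=\zeta$.

Suppose that (6) holds for $l-1$. Since $\|A_lZ_{l-1}\Gamma_{l-1}\|\le\zeta$, Lemma 4 gives $p$ with $(G_l\odot p)\Gamma_{l-1}=A_lZ_{l-1}\Gamma_{l-1}$. The matrices $X_{l-1}$ and $\Gamma_{l-1}$ have the same column space, so

$$(G_l\odot p)X_{l-1}=A_lZ_{l-1}X_{l-1}.$$

Obtain $K_l$ by keeping entry $(i,j)$ of $G_l$ independently with probability $p_{ij}$. Put $N_l=K_l-G_l\odot p$. Then

$$aT-Y_l^\top S_l=Y_l^\top(A_lZ_{l-1}-K_l)X_{l-1}=-Y_l^\top N_lX_{l-1}.$$

Let $\Pi_l$ project onto the column space of $Y_l$. The identity in (6) holds with

$$Z_l=-\Pi_lN_lX_{l-1}X_l^+ .$$

Given the weights and the earlier roundings, $N_l$ has independent centered entries bounded by $2/\sqrt n$. The matrix $X_{l-1}X_l^+$ has rank $k$ and norm at most $5$. By (F2), with probability $1-o(1)$,

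$$\|Z_l\|\le5C_0\sqrt\alpha\le\zeta\qquad\text{and}\qquad\|N_l\|\le C_0.$$

This completes the induction.

We have $Y^\top DX=Y_J^\top S_J$, $\|Y_J\|\le3$ and $\|X_l\|\le3^{-(l+1)}$. So (6) gives

$$\|aT-Y^\top DX\|\le\zeta3^{-J}=7.5\,a\,2^{-J}.$$

Finally, $\|K_lX_{l-1}\|\le(3\zeta+C_0)3^{-l}$. Hence

$$\|DX\|\le\sum_{l=1}^J3^{J+1-l}(3\zeta+C_0)3^{-l}\le C3^J\le Ca\,5^J .$$

For the last claim, transpose the layers and reverse their order. ∎

**Parameters and budget.** Choose $C_2\ge3$ and then $C_3$ so that

$$C_2\ln2\ge2C_1+1,\qquad \alpha C_3/12\ge(C_2+1)\ln25+2C_1+1.$$

For $\rho\ge1$, the number of layers outside the relay is $2J_0+2J+4\le C_4\rho$, with $C_4$ absolute. Take $C_5\ge\max\{g_0,2C_4,C_4+1\}$, to be enlarged once more below. Note that $\rho\ge rL/(2C_5)$.

If $\rho<1$, then $rL\le2C_5$. The empty mask has error at most $4$ w.h.p., which proves the theorem in this case.

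Assume now that $\rho\ge1$. The relay has $q\ge L/2$ layers. The mask keeps at most $(C_4+1)Ln^2/g\le rLn^2$ weights, so it has level $r$. Define the gain by

$$a^2\beta^q=\Lambda:=\sqrt{3L}\,e^{C_1\rho}. \tag{7}$$

We have $1\le\Lambda/a^2\le\sqrt{3L}\,e^{CL/g}$, where $C$ does not depend on $C_5$. Since $L\ge g\ge C_5$, the right side is at most $2^{L/2}$ when $C_5$ is large. Thus $\beta\in[1,2]$, as required.

**The targets.** Write $P=Q_2P_0Q_1$, where $Q_1,Q_2$ are the products of the outer segments. Let $X$ contain the top $k$ left singular vectors of $Q_1$. Let $Y$ contain the top $k$ right singular vectors of $Q_2$. Both are independent of the inner layers. Put

$$T=Y^\top[P_0]_mX .$$

This matrix has rank at most $m$. By Lemma 1(a), its norm is at most $\sqrt{3L}$.

Take singular value decompositions $T=U'\Sigma'V'^\top$ and $[\bar H]_m=U\Sigma V^\top$, each with $m$ columns. Define

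$$T_1=VV'^\top,\qquad T_2=\Lambda^{-1}U'\Sigma'\Sigma^{-1}U^\top. \tag{8}$$

Then $T=\Lambda T_2\bar HT_1$, and $\|T_1\|,\|T_2\|\le1$ by Lemma 3.

Let $\iota$ be the $n\times k$ embedding of the relay neurons. Apply Lemma 5 to the input-side block, in transposed form, and to the output-side block. We obtain products $D_1,D_2$ such that

$$\hat T_1=a^{-1}\iota^\top D_1X,\qquad\hat T_2=a^{-1}Y^\top D_2\iota$$

are within $8\cdot2^{-J}\le1$ of $T_1$ and $T_2$. Moreover, $\|\iota^\top D_1\|$ and $\|D_2\iota\|$ are at most $Ca5^J$.

**The error.** We have $P-P_M=Q_2RQ_1$, where $R=P_0-D_2\iota H_0\iota^\top D_1$.

Lemma 3 gives $\Lambda\|\bar H\|_{\rm av}\le\sqrt{3\rho}\,e^{2C_1\rho}$. Lemma 1(b), with $s=\alpha/(2g)$, gives $\|P_0-[P_0]_m\|_{\rm av}\le\sqrt3e^{-\alpha\rho/24}$. Since

$$Y^\top RX=Y^\top(P_0-[P_0]_m)X+\Lambda\big(T_2\bar HT_1-\hat T_2\bar H\hat T_1\big),$$

we obtain

$$\|Y^\top RX\|_{\rm av}\le\sqrt3e^{-\alpha\rho/24}+24\cdot2^{-J}\sqrt{3\rho}\,e^{2C_1\rho}\le C\sqrt\rho\,e^{-\alpha\rho/24}.$$

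The norm bounds on the two blocks also give

$$\|R\|_{\rm av}\le2+C\,25^J\sqrt\rho\,e^{2C_1\rho}.$$

By Lemma 1, with $s=\alpha/2$, we have $\|Q_i\|^2\le C\rho$ and $\|Q_i-[Q_i]_k\|\le Ce^{-\alpha J_0/12}$. Here $[Q_1]_k=XX^\top Q_1$ and $[Q_2]_k=Q_2YY^\top$. Replacing the two outer factors in turn by these truncations yields

$$\|P-P_M\|_{\rm av}\le C\rho\,\|Y^\top RX\|_{\rm av}+C\sqrt\rho\,e^{-\alpha J_0/12}\|R\|_{\rm av}\le C\rho^{3/2}e^{-\alpha\rho/24}.$$

The last step uses the choice of $C_3$. Squaring and using $\rho\ge rL/(2C_5)$ proves the theorem. ∎

### C.4 Proof of Theorem 3

**Part (b).** Fix a mask of level $1/2$ and a layer $l$ with $r_l\le1/2$. Write $P=Q''W_lQ'$. Condition on the other layers, and suppose that $Q''$ and $Q'$ satisfy Lemma 1(d). An empty product satisfies it trivially.

Consider matrices $\Xi$ whose columns lie in the leading right singular space of $Q''$ and whose rows lie in the leading left singular space of $Q'$. Taking both spaces of dimension $\lceil0.9n\rceil$ gives a space of dimension at least $0.81n^2$ on which

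$$\|Q''\Xi Q'\|_F\ge5^{-(L+1)}\|\Xi\|_F .$$

Intersect it with the matrices supported on the pruned positions of layer $l$. The intersection has dimension $d_0\ge0.3n^2$.

Condition also on the component of $W_l$ orthogonal to this intersection. The remaining component $\Xi$ is an isotropic Gaussian vector with coordinate variance $1/n$. It does not affect $\Psi(M,\theta\odot M)$.

The values of $\Xi$ that give error at most $\varepsilon$ lie in a ball of radius $R_0=2\cdot5^{L+1}\sqrt{\varepsilon n}$. Multiplying the volume of this ball by the maximal Gaussian density bounds its probability by

$$\big(enR_0^2/d_0\big)^{d_0/2}\le\big(37\cdot25^{L+1}\varepsilon\big)^{d_0/2}.$$

For $\varepsilon=e^{-16L}$, this is at most $e^{-5Ld_0/2}\le e^{-0.75Ln^2}$.

There are at most $2^{Ln^2}$ masks. Lemma 1(d) holds w.h.p. for all initial and final products at once. A union bound proves (b).

**Part (a).** We show that a sparse network can carry only $O(rn)$ directions.

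For an absolute constant $\tau$, let $Z$ be the soft thresholding of $W_l$ at $\tau/\sqrt n$. Latała's theorem [21] gives

$$\mathbb E\|Z\|\le C\big((n\,\mathbb EZ_{11}^2)^{1/2}+(n^2\,\mathbb EZ_{11}^4)^{1/4}\big).$$

Choose $\tau$ so that this is at most $1/64$. Then choose $\kappa$ so that $\tau/\sqrt\kappa+4/\kappa\le1/8$.

If $r>1/(16\kappa)$, part (b) with $\Psi=P_M$ gives $\mathcal E(M)\ge e^{-16L}\ge e^{-256\kappa rL}$. So assume that $s:=\kappa r\le1/16$, and put $m=\lceil sn\rceil$.

Apply Lemma 2 with $\lambda=4/n$ and

$$\mathcal T=\{T:\operatorname{rank}T\le m,\ \|T\|\le1\}.$$

Since $(y-\lambda)_+\le y^2/(4\lambda)$, we have $\mathbb Ef(T)\le m/16$. The entries of $Z$ are symmetric, so $\mathbb E\Delta\le2m\,\mathbb E\|Z\|\le m/32$. Also, $\Delta$ is a $\sqrt m$-Lipschitz function of $W_l$. Gaussian concentration therefore gives $\Delta\le m/16$ w.h.p.

The entries of $W_l-Z$ are at most $\tau/\sqrt n$ in magnitude, so

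$$\langle(W_l-Z)\odot M_l,T\rangle\le\tau\sqrt{r_lnm}.$$

Add (3) and maximize over $T\in\mathcal T$. W.h.p., for all masks and all layers,

$$\frac1m\sum_{j\le m}\sigma_j(W_l\odot M_l)\le\tau\sqrt{\frac{r_ln}m}+\frac{4r_ln}m+\frac18 .$$

By concavity and the choice of $\kappa$, the average of the right side over $l$ is at most $1/4$.

Horn's inequality states that $\prod_{j\le m}\sigma_j(AB)\le\prod_{j\le m}\sigma_j(A)\sigma_j(B)$. Combined with two applications of the AM–GM inequality, it gives

$$\sigma_m(P_M)\le\prod_{l=1}^L\Big(\frac1m\sum_{j\le m}\sigma_j(W_l\odot M_l)\Big)\le4^{-L}.$$

Thus $P_M$ is within $4^{-L}$, in $\|\cdot\|_{\rm av}$, of a matrix of rank at most $m-1\le sn$. By Lemma 1(c),

$$\sqrt{\mathcal E(M)}\ge\sqrt{\tfrac13(1-2s)^{L+1}}-4^{-L}\ge\tfrac12\sqrt{\tfrac13(1-2s)^{L+1}},$$

where the second inequality uses $1-2s\ge7/8$ and $L\ge1$. Finally, $(1-2s)^{L+1}\ge e^{-8sL}$, so $\mathcal E(M)\ge\frac1{12}e^{-8\kappa rL}$. ∎

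## D Limitations

The theorems concern one extraction from a Gaussian linear network, with width tending to infinity at fixed depth. They do not cover nonlinear networks or the dynamics of federated training.

The constants in Theorem 2 are very poor, so SignRelay establishes an exponent and is not a practical method at current depths. Its masks at different levels need not be nested.

Two questions remain open. We do not know whether uniform ratios can achieve the exponent $rL$. If the submodel may be rescaled, Theorem 3(b) shows that the exponent is still at most linear in $L$, but we have not determined its dependence on $r$.
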